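# On the undecidability of infinite-horizon inventory planning with three items and a shared warehouse

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a discounted, infinite-horizon inventory problem in which divisible items share one warehouse, holding and shortage costs are linear and constant, and integer demands are driven by an observed finite Markov chain. With two items, the problem reduces to a finite Markov decision process. With three items, we show that it is undecidable whether ordering nothing in the first period is optimal, and whether the optimal cost is at most a given rational number. We also construct one three-item instance that has no computable optimal plan. The results hold for all fixed positive rational cost rates and every fixed rational discount factor in $(0,1)$. They concern exact optimality: plans of nearly optimal cost remain computable.

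## 1 Introduction

This paper studies a stochastic version of the linear inventory planning problem for $k$ items stored in one warehouse:

$$\begin{array}{lll}\min & \sum_t\sum_{i=1}^k(\alpha_{it}x_{it}+\beta_{it}I_{it})\\ \text{s.t.} & I_{i,t-1}+x_{it}=I_{it}+\delta_{it} & \forall\, i,t\\ & \sum_{i=1}^k I_{it}\le C & \forall\, t\\ & x_{it},I_{it}\ge 0 & \forall\, i,t.\end{array}\tag{1}$$

Here $x$ is production, $I$ is inventory, $\delta$ is demand, $\alpha$ and $\beta$ are unit costs, and $C$ is the size of the warehouse.

Huang and Ahmed [5] solve the single-item problem without a warehouse limit on a scenario tree. Their primal and dual algorithms take $\mathcal O(N^2)$ time on $N$ nodes, and the dual one is greedy. They propose the model as a component of larger planning problems. We ask how much structure survives when several copies of it are linked by one constraint.

On a finite tree the linked problem is still a linear program. Inventory theory, however, looks for ordering rules that remain usable as the horizon grows. For one item with Markov demand, state-dependent base-stock levels give such a rule [14]. For several items, Veinott [15] and Ignall and Veinott [7] give conditions under which myopic rules are optimal, and Beyer, Sethi and Sridhar [3] study the form of optimal policies under a storage limit.

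We show that, for three divisible items, Markov-driven demand and an infinite discounted horizon, no computable rule is optimal in general. Every Turing machine can be converted into an instance whose optimal first order is one unit if the machine accepts, and nothing if it rejects (Theorem 4.3). Comparing the optimal cost with a rational number is also undecidable (Theorem 4.4). For one fixed instance, no algorithm finds the optimal orders even with an error below half a unit (Theorem 4.5). The costs are constant and equal across items, so only demand is random. Three is the least number of items for which these results hold (Theorem 4.6).

Undecidability is known for partially observed Markov decision processes [11], for exact values of non-rectangular robust ones [17], and for the stability of linear model predictive control [10]. Our problem is fully observed, convex and always feasible, and its stock ranges over a three-dimensional simplex. Moreover, its dynamics and costs are prescribed, so the computation has to be placed in the law of the demand. We know of no earlier undecidability result for such a model.

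The proof borrows three ideas. Boldrin and Montrucchio [4] showed that heavy discounting lets a convex optimization problem follow prescribed dynamics. Moore [12] and Koiran, Cosnard and Garzon [9] encoded machines by piecewise affine maps of the plane. Finally, we make the expected cost of a computation independent of its content by splitting bits into random shares and permuting table rows, as in private and garbled circuits [8, 16].

## 2 Stochastic Programming Formulation

As in [5], let node $n$ of a scenario tree $\mathcal T$ have probability $q_n$ and parent $a(n)$. The stochastic form of (1) is

$$\begin{array}{lll}\min & \sum_{n\in\mathcal T}q_n\sum_i(\alpha_{in}x_{in}+\beta_{in}I_{in})\\ \text{s.t.} & I_{i,a(n)}+x_{in}=I_{in}+\delta_{in} & \forall\, i,n\\ & \sum_i I_{in}\le C & \forall\, n\\ & x_{in},I_{in}\ge 0 & \forall\, i,n.\end{array}\tag{2}$$

We work with a classical special case. Fix rationals $h,p>0$ and $\gamma\in(0,1)$. An *instance* consists of:

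- a positive integer $C$, which defines $\Delta=\{J\in\mathbb R_+^k:\sum_iJ_i\le C\}$;
- a finite Markov chain with rational transition matrix $P$, and a demand $\delta(\sigma)\in\mathbb Z_+^k$ for each state $\sigma$;
- an initial state and an integer initial stock in $\Delta$.

In each period the planner sees the state $\sigma$ and the stock $I$, and raises the stock to some $J\in\Delta$ with $J\ge I$. The chain then moves to $\sigma'$, and the demand $\delta=\delta(\sigma')$ occurs. The planner pays

$$\ell_\delta(J)=\sum_i\big(h(J_i-\delta_i)^++p(\delta_i-J_i)^+\big)$$

and keeps the stock $(J-\delta)^+$. The cost of period $t=0,1,\dots$ is discounted by $\gamma^t$. A *plan* assigns a decision $J$ to each history of positive probability.

This is (2) with two stages per period. An ordering node has zero demand and zero costs. Its children are demand nodes with $\alpha=\gamma^tp$ and $\beta=\gamma^th$. Production at a demand node represents the shortage. It never pays to produce more there, because the next ordering node supplies stock for free.

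The optimal costs $V_\sigma$ satisfy

$$\begin{aligned}V_\sigma(I)&=\min\{G_\sigma(J):J\in\Delta,\ J\ge I\},\\ G_\sigma(J)&=\textstyle\sum_{\sigma'}P(\sigma,\sigma')A_{\sigma'}(J),\\ A_\sigma(J)&=\ell_{\delta(\sigma)}(J)+\gamma V_\sigma\big((J-\delta(\sigma))^+\big).\end{aligned}\tag{3}$$

We use two standard facts about bounded discounted problems [1]. Value iteration converges uniformly, and a plan is optimal exactly when it attains the minimum in (3) after every history of positive probability. Lipschitz constants refer to the $1$-norm unless stated otherwise.

**Lemma 2.1** *In every instance, $V_\sigma$, $G_\sigma$ and $A_\sigma$ are convex. Moreover, $V_\sigma$ is $L$-Lipschitz, where $L=2\max\{h,p\}/(1-\gamma)$.*

*Proof.* If $G_\sigma$ is convex, then $V_\sigma$ is convex and nondecreasing, so $A_\sigma$ is convex. Convexity therefore follows by value iteration.

For the Lipschitz bound, use the norm $\|d\|=\sum_i|d_i|+|\sum_id_i|$. Let $d=J-J'$ and $d'=(J-\delta)^+-(J'-\delta)^+$. Each $d'_i$ lies between $0$ and $d_i$, so $|d_i|=|d_i'|+|d_i-d_i'|$. The triangle inequality then gives $\|d'\|\le\|d\|$.

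Next, let $J=I+x$ be feasible from $I$, and let $I'\in\Delta$. Put $J'=I'+\omega x$, with the largest $\omega\in[0,1]$ such that $J'\in\Delta$. If $\omega=1$, then $\|J'-J\|=\|I'-I\|$. Otherwise $\sum_iJ'_i=C\ge\sum_iJ_i$, and

$$\Big|\sum_i(J'_i-J_i)\Big|=\sum_i(I'_i-I_i)-(1-\omega)\sum_ix_i,\qquad \sum_i|J'_i-J_i|\le\sum_i|I'_i-I_i|+(1-\omega)\sum_ix_i.$$

In both cases $\|J'-J\|\le\|I'-I\|$. Thus one value iteration turns a Lipschitz constant $L'$ for this norm into at most $\max\{h,p\}+\gamma L'$. The claim follows since $\|d\|\le2\|d\|_1$. $\square$

## 3 Constructions

In this section $k=3$ and $C=4R$, where $R$ is a large integer. We describe a stock $J$ by its deviation $u=J-(R,R,R)$. The *box of radius $B$* is $\{\|u\|_\infty\le B\}$, which lies in $\Delta$ when $R\ge3B$. We first shape the functions $G_\sigma$, then use them to force arithmetic steps, and finally arrange these steps to run a machine.

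### Cost Blocks

A *block* is a finite Markov chain with demands, together with a rational distribution $\mu$ on its states. Its *cost* is $G=\sum_\sigma\mu(\sigma)A_\sigma$. Any state whose transition row is $\mu$ has $G_\sigma=G$. We make blocks in three ways.

*Elementary blocks.* One period of demand $\delta$, followed by zero demand forever, has cost
$$\sum_i\big(p(\delta_i-J_i)^++\bar h(J_i-\delta_i)^+\big),\qquad \bar h=h/(1-\gamma).$$

*Mixing.* Taking a disjoint union of blocks and mixing their distributions gives any rational convex combination of their costs.

*Prefixing.* Add a state with demand $\delta$ and transition row $\mu$, and start in that state. The new cost is
$$\ell_\delta(J)+\gamma\min\{G(J'):J'\in\Delta,\ J'\ge(J-\delta)^+\}.$$

The eight elementary blocks with $\delta\in\{0,4R\}^3$ have costs that are affine on $\Delta$. Their gradients are the vertices of the cube $[-p,\bar h]^3$. Mixing them gives a *linear block* with any rational gradient in this cube. The origin is interior to the cube. Hence we can add any rational linear function to the cost of a block, up to a positive factor and an additive constant.

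A convex piecewise linear function $f$ on $\mathbb R^3$ is *realizable* if, for each $B$ and all sufficiently large $R$, some block has cost $\kappa f(u)+c$ on the box of radius $B$. Here $\kappa>0$ and $c$ are rational. The block, $\kappa$, $c$ and the lower bound on $R$ must be computable. All constructions below are explicit and meet this requirement.

Rational affine functions are realizable, and so are nonnegative rational combinations of realizable functions. For an integer $b$, the elementary block with demand $R+b$ for item $i$ alone has cost $\frac{p+\bar h}{2}|u_i-b|$ plus an affine function. So $|u_i-b|$ is realizable.

**Lemma 3.1** *Let $f$ be realizable and let $\varphi(u_1,u_2)$ be a rational linear function. Then $\tilde f(u_1,u_2)=f(u_1,u_2,\varphi(u_1,u_2))$ is realizable in each of the following cases:*

*(i) $|u_3-\varphi(u_1,u_2)|$ is realizable;*

*(ii) $\varphi(u_1,u_2)=-u_1-u_2$.*

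*Proof.* Let $M_1$ and $M_2$ be integer Lipschitz constants of $f$ and $\tilde f$, and put
$$F(v)=f(v)+M_1|v_3-\varphi(v_1,v_2)|+M_2(v_1+v_2).$$
Whenever $v_1\ge u_1$ and $v_2\ge u_2$,
$$F(v)\ge\tilde f(v_1,v_2)+M_2(v_1+v_2)\ge\tilde f(u_1,u_2)+M_2(u_1+u_2),\tag{4}$$
with equality at $v^*=(u_1,u_2,\varphi(u_1,u_2))$. Given $B$, choose a larger box whose interior contains $v^*$ for all $|u_1|,|u_2|\le B$.

In case (i), take a block with cost $\kappa F+c$ on the larger box. By (4), $v^*$ is a locally optimal decision from the stock $(R+u_1,R+u_2,0)$. By convexity it is globally optimal. Now prefix the block with the demand $(0,0,4R)$, which removes all of item 3. On the box of radius $B$, the new cost is $\gamma\kappa\tilde f$ plus an affine function. Mixing with a linear block cancels the linear part of that function.

In case (ii), start with a block realizing $f+M_1(u_1+u_2+u_3)$ on the larger box. This function is nondecreasing, so ordering nothing is optimal from any stock in the interior of that box. Prefix the block with the demand $(0,0,R)$, and write $v=u-(0,0,R)$. For $v$ in the interior of the larger box, the new cost is a positive multiple of $f(v)$ plus an affine function. After mixing with a linear block, it becomes
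$$\kappa\big(f(v)-M_1(v_1+v_2+v_3)+M_2(v_1+v_2)\big)+c.$$
The warehouse constraint reads $v_1+v_2+v_3\le0$. On feasible stocks the displayed cost therefore equals $\kappa F(v)+c$. The decision $v=v^*$ fills the warehouse and is feasible. It is locally optimal by (4), and we finish as in case (i). $\square$

**Lemma 3.2** *For all rationals $a,b,c$ and all $i\ne j$, the function $|au_i+bu_j-c|$ is realizable.*

*Proof.* Let $\mathcal F$ be the class of functions $F(x,y)$ for which $F(u_1,u_2)$ is realizable. By the symmetry of the items, $F(u_i,u_j)$ is then realizable for all $i\ne j$. In particular, $\mathcal F$ is closed under exchanging the arguments.

Lemma 3.1(ii), applied to $F(u_1,u_3)$, shows that $F(x,-x-y)\in\mathcal F$. Taking $F=|y|$ gives $|x+y|\in\mathcal F$. We can now apply Lemma 3.1(i) with $\varphi=-u_2$, which shows that $F(x,-y)\in\mathcal F$ for every $F\in\mathcal F$. These three substitutions generate $GL_2(\mathbb Z)$, so $\mathcal F$ is closed under unimodular substitutions.

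Hence $|y-gx|\in\mathcal F$ for every integer $g$. For integer $c$, Lemma 3.1(i) with $f=|u_3-c|$ and $\varphi=gu_1$ gives $|gx-c|\in\mathcal F$. For integers $(a,b)\ne(0,0)$, take $g=\gcd(a,b)$. A unimodular substitution turns $|gx-c|$ into $|ax+by-c|$. Rational coefficients follow by scaling. $\square$

### Table Programs

From now on $x$ and $y$ denote two real registers. A *table step* specifies a *selector* register, a *target* register (possibly the same one), rational thresholds $\tau_1<\dots<\tau_{n-1}$, and rational affine functions $g_1,\dots,g_n$. Suppose the selector holds $a$ and the target holds $v$. Let $r$ be one plus the number of thresholds below $a$. The step replaces $v$ by $g_r(v)$. It is *regular* at $(x,y)$ if
$$|a-\tau_i|\ge\tfrac14\ \text{ for all } i,\qquad g_1(v)<\dots<g_n(v).$$

A *program* is a finite Markov chain of *labels* with rational transition matrix $\hat P$, started with $x=y=0$. Each label $\lambda$ is either a table step or a *choice*, which replaces the target $y$ by any number in $[0,1]$. A table step may also carry a *surcharge* $e_\lambda$, which is a sum of positive parts of rational affine functions of one register. Otherwise $e_\lambda=0$. The program is *regular with bound $B_0$*, a positive integer, if on every possible run all table steps are regular and $|x|,|y|\le B_0$.

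Let $K=4B_0+4$. We write $z$ for a proposed new value of the target, and give a table step the penalty
$$\Phi_\lambda(x,y,z)=\sum_{i=1}^{n-1}|K(a-\tau_i)-z|+\sum_{i=1}^n|z-g_i(v)|.$$
On a regular run, and for $z$ near $g_r(v)$, the first sum has slope $n-2r+1$ in $z$. The terms of the second sum with $i\ne r$ have total slope $2r-n-1$. These cancel, and so
$$\Phi_\lambda(x,y,z)=\psi_\lambda(x,y)+|z-g_r(v)|,\qquad \psi_\lambda=K\sum_{i=1}^{n-1}|a-\tau_i|+\sum_{i=1}^n\operatorname{sgn}(i-r)\,g_i(v).\tag{5}$$
We call $\psi_\lambda$ the *price* of the step. A step with $n=1$ has price zero. For a choice, put $\psi_\lambda=0$ and $\Phi_\lambda=(|z|+|z-1|-1)/2$, the distance from $z$ to $[0,1]$.

We now turn a regular program into an instance. Enlarge the labels so that each also records which coordinate of $u$ is $x$, which is $y$, and which is the *spare* coordinate $z$. After a label is executed, the spare item takes the name of the target, and the item that held the target becomes spare.

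Let $M-1$ be a common integer Lipschitz constant of the functions $\Phi_\lambda+e_\lambda$. By Lemma 3.2, we can compute $R$, $\kappa>0$ and, for each label, a block whose cost on the box of radius $B_0+1$ is
$$2\kappa\big(\Phi_\lambda+e_\lambda+M(x+y)\big)+\text{constant}.\tag{6}$$
A common factor $\kappa$ is obtained by mixing with a linear block of gradient zero.

The instance has one state for each label, besides the states of the blocks. The demand of state $\lambda$ is $4R$ for its spare item and zero for the other two. Let $I(x,y)$ be the stock with $R+x$ and $R+y$ units of the two named items and none of the spare item. Define
$$W_\lambda(x,y)=V_\lambda(I(x,y))-\kappa M(x+y).$$
By (3), $A_\lambda=a_\lambda+\gamma W_\lambda(x,y)$, where $a_\lambda=\ell_{\delta(\lambda)}+\gamma\kappa M(x+y)$ is an explicit affine function on $\Delta$.

From state $\lambda$, the chain moves as follows:

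- with probability $1/2$, it enters the block (6);
- with probability $\rho\hat P(\lambda,\lambda')$, it moves to state $\lambda'$;
- with probability $1/2-\rho$, it enters a linear block whose contribution cancels the gradient of $\rho\sum_{\lambda'}\hat P(\lambda,\lambda')a_{\lambda'}$.

Choose a rational $\rho\in(0,1/2)$ so small that these linear blocks exist and
$$\vartheta(L+\kappa M)<\kappa,\qquad\text{where }\vartheta=\gamma\rho.\tag{7}$$
This is not circular, since $L$, $\kappa$, $M$ and $a_\lambda$ do not depend on $\rho$. On the box of radius $B_0+1$ we then have
$$G_\lambda=c_\lambda+\kappa\big(\Phi_\lambda+e_\lambda+M(x+y)\big)+\vartheta\sum_{\lambda'}\hat P(\lambda,\lambda')W_{\lambda'}(x',y').\tag{8}$$
Here $(x',y')$ is $(x,y)$ with the target replaced by $z$, and $c_\lambda$ is a computable rational number.

### The Masked Machine

A *two-stack machine* has a finite deterministic control and two stacks of signs $\pm1$. An instruction either pushes a sign, or pops a sign and branches on it. The machine may halt by accepting or rejecting. By using bottom markers, such a machine can simulate any Turing machine without ever popping an empty stack.

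Its *masked version* works in *moves*, which act alternately on the second and the first stack. In a move from state $q$, it draws three independent fair signs $\xi=(\xi_1,\xi_2,\xi_3)$. It pushes a word $w(q,\xi)$ from left to right, pops one sign $\epsilon$, and enters a state $\nu(q,\epsilon)$. The original instructions are carried out as follows.

- To push $b$, it uses $w=(\xi_1,\xi_2,b\xi_1\xi_2,\xi_3)$. This leaves three signs with product $b$ on the stack.
- To pop, it makes three moves on the relevant stack with $w$ empty, and multiplies the popped signs in its control.
- It idles, using $w=(\xi_3)$, when the current instruction concerns the other stack. After halting, it idles forever in an accepting or a rejecting state.

The schedule of instructions, the stack heights and the outcome do not depend on the draws. Let $m$ be the number of states of the masked machine, and let $q_0$ be its initial state.

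We encode a stack by a number in $[-1,1]$. The empty stack is encoded by a number called its *floor*, and pushing $\epsilon$ changes the code $X$ into $\epsilon/2+X/4$. Write $\operatorname{push}_w$ for the affine map that pushes a word $w$. The first stack has floor zero.

The *program of the machine* starts with the code of the first stack in $x$, which is zero if that stack is empty. It first executes three labels:

1. a choice, which sets $y=t$ for some $t\in[0,1]$;
2. the step $y\leftarrow sy$, where $s$ is a fair sign, so that the second stack is empty and has floor $st$;
3. the step $x\leftarrow x+4\pi(q_0)$, where $\pi$ is a uniformly random bijection from the states to $\{1,\dots,m\}$.

It then repeats Algorithm 1 forever. A move begins with $x=4r+X$ and $y=Y$. Here $r=\pi(q)$, $Y$ is the code of the stack being acted on, and $X$ is the code of the other stack. The move draws $\xi$ and a fresh uniform bijection $\pi'$.

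For Steps 4 and 5, number the pairs $(r',\epsilon')\in\{1,\dots,m\}\times\{\pm1\}$ by $i=2r'+(\epsilon'-1)/2$, and put
$$o_i=4r'+\epsilon'/2,\qquad \nu_i=\nu(\pi^{-1}(r'),\epsilon'),\qquad D=8m+4.$$
Let $\epsilon$ be the sign popped in this move and $Y'$ the code of the stack beneath it. Let $l$ be the number of the pair $(r,\epsilon)$, and let $Z=4\pi'(\nu_l)+Y'$.

**Algorithm 1** One move of the masked machine

| Step | Selector | Thresholds | Target | $g_i(v)$ | Result |
|---|---|---|---|---|---|
| 1 | $x$ | $4i+2$, $\ 1\le i<m$ | $y$ | $4i+\operatorname{push}_{w(\pi^{-1}(i),\xi)}(v)$ | $y=o_l+Y'/4$ |
| 2 | $x$ | $4i+2$, $\ 1\le i<m$ | $x$ | $4i-v$ | $x=-X$ |
| 3 | $x$ | none | $x$ | $-v$ | $x=X$ |
| 4 | $y$ | $2i+2$, $\ 1\le i<2m$ | $y$ | $Di-4\pi'(\nu_i)-4(v-o_i)$ | $y=Dl-Z$ |
| 5 | $y$ | $D(i+\frac12)$, $\ 1\le i<2m$ | $y$ | $Di-v$ | $y=Z$ |

The next move uses $\pi'$ in place of $\pi$ and exchanges the roles of $x$ and $y$. A label only has to record $s$, $\pi$, $\pi'$, $\xi$, the step and the roles. Thus there are finitely many labels, and their evolution does not depend on the registers.

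The program is regular with bound $B_0=2mD$. In Steps 1 and 2 the selector is within $1$ of $4r$, so row $r$ is used. In Step 4 it is within $1/4$ of $o_l$, and in Step 5 it is within $4m+1=D/2-1$ of $Dl$, so row $l$ is used. In each case its distance from the thresholds is at least $1/4$. The values $g_i(v)$ increase strictly with $i$. In Step 1 they lie within $1$ of $4i$, in Step 4 consecutive values differ by more than $D-4m$, and the other steps are immediate.

Only Step 1 carries surcharges. For a halting state $q^*$, let $\eta(q^*)=1$ if it rejects and $\eta(q^*)=-1$ if it accepts. For each of the two halting states, the surcharge includes
$$\begin{cases}(x-4m+2)^+&\text{if }\eta(q^*)s=1\text{ and }\pi(q^*)=m,\\ (6-x)^+&\text{if }\eta(q^*)s=-1\text{ and }\pi(q^*)=1,\end{cases}\tag{9}$$
and nothing otherwise.

## 4 Validity and complexity

### Proof of Validity

We first show that an optimal planner must execute the program.

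**Lemma 4.1** *Let $(\lambda,x,y)$ be reachable in a regular program. Let $\mathcal Z=\{g_r(v)\}$ if $\lambda$ is a table step, and $\mathcal Z=[0,1]$ if it is a choice. In the corresponding instance,*
$$W_\lambda(x,y)=c_\lambda+\kappa(\psi_\lambda+e_\lambda)+\vartheta\min_{z\in\mathcal Z}\sum_{\lambda'}\hat P(\lambda,\lambda')W_{\lambda'}(x',y').\tag{10}$$
*The optimal decisions from the stock $I(x,y)$ are exactly the points $u=(x,y,z)$ for which $z$ attains this minimum.*

*Proof.* Let $S=\{(x,y)\}\times\mathcal Z$. Its points are feasible and lie in the interior of the box on which (8) holds. Consider a feasible point $(\tilde x,\tilde y,\tilde z)$ near $S$, so that $\tilde x\ge x$ and $\tilde y\ge y$. Let $d$ be its $1$-norm distance from the nearest point of $S$.

By (5) and the choice of $M$, moving to that nearest point lowers $\Phi_\lambda+e_\lambda+M(x+y)$ by at least $d$. By Lemma 2.1, it raises the last term of (8) by at most $\vartheta(L+\kappa M)d$. By (7), it therefore strictly lowers $G_\lambda$ when $d>0$.

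Let $u^*$ minimize $G_\lambda$ over $S$, and suppose some feasible $u\notin S$ has $G_\lambda(u)\le G_\lambda(u^*)$. By convexity, $G_\lambda\le G_\lambda(u^*)$ on the segment joining the two points. This segment contains points outside $S$ that are arbitrarily close to $S$, which contradicts the preceding paragraph. So all minimizers lie in $S$. Restricting (8) to $S$ gives both claims. $\square$

Now consider the program of a machine. Write $\lambda_j$, $\psi_j$ and $e_j$ for the label, price and surcharge $j$ steps after the choice, which has $j=0$. There is no later choice, and $W$ is bounded. Iterating (10) shows that the value of $W$ at the choice is the minimum over $t\in[0,1]$ of
$$\Gamma(t)=\sum_{j\ge0}\vartheta^j\,\mathbb E\big[c_{\lambda_j}+\kappa\psi_j+\kappa e_j\big].\tag{11}$$
The optimal choices are exactly the minimizers of $\Gamma$.

The prices in (11) are in general far larger than the surcharges, which begin only when the machine halts. The next lemma shows that their effect cancels exactly.

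**Lemma 4.2** *Suppose that, at the choice, the first stack holds a fixed input of the machine, with each sign stored as three signs having that product.*

*(a) For every $j$, $\mathbb E\psi_j$ does not depend on $t$.*

*(b) If the first stack is initially empty, the expected price of each step of Algorithm 1 is the same in every move. It is a rational number computable from $m$.*

*(c) If the machine never halts, then $\sum_j\vartheta^j\mathbb Ee_j=0$. Otherwise this sum is a positive affine function of $t\in[0,1]$. It is strictly decreasing if the machine accepts, and strictly increasing if it rejects.*

*Proof.* (a) Fix all draws other than $s$. The table rows used do not depend on the floor $st$. By (5), each price is then an affine function of $st$ whose coefficients do not involve $s$. Averaging over $s$ removes $t$.

(b) Put $H=2l-2m-1=2(2r-m-1)+\epsilon$. Step 3 has price zero. By (5), the other prices are
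$$\begin{aligned}\text{Step 1:}\quad&f_1(r)+K(2r-m-1)X+\sum_{q'\ne q}\operatorname{sgn}\big(\pi(q')-\pi(q)\big)\operatorname{push}_{w(q',\xi)}(Y),\\ \text{Step 2:}\quad&f_2(r)+(K+1)(2r-m-1)X,\\ \text{Step 4:}\quad&f_4(l)+(K/4+1)HY'-4\sum_{i=1}^{2m}\operatorname{sgn}(i-l)\,\pi'(\nu_i),\\ \text{Step 5:}\quad&f_5(l)-(K+1)H\big(4\pi'(\nu_l)+Y'\big),\end{aligned}$$
where $f_1,f_2,f_4,f_5$ are explicit rational-valued functions determined by $m$.

The bijections $\pi$ and $\pi'$ are independent of each other and of $(q,X,Y,\xi,\epsilon,Y')$. Average first over $\pi'$. Each value of $\pi'$ becomes $(m+1)/2$, so the terms containing it become functions of $l$ alone. Average next over $\pi$. Then $r$ is uniform, and both $2r-m-1$ and $\operatorname{sgn}(\pi(q')-\pi(q))$ have mean zero. Each expected price thus has the form
$$b_0+b_1\mathbb E[\epsilon]+b_2\mathbb E[\epsilon Y'],$$
with rational coefficients computable from $m$.

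It remains to show that both expectations vanish. For a fixed sign $b$, the four signs $\xi_1,\xi_2,b\xi_1\xi_2,\xi_3$ are fair and pairwise independent. The original machine is deterministic, and different moves use independent draws. Hence all signs ever pushed are fair and pairwise independent. Since the schedule does not depend on the draws, $\epsilon$ is one fixed member of this family. The code $Y'$ is a fixed linear combination of other members and of the floor, which is independent of $\epsilon$. Therefore $\mathbb E[\epsilon]=\mathbb E[\epsilon Y']=0$.

(c) In Step 1 we have $x=4\pi(q)+X$ with $|X|\le1$. So the term (9) belonging to $q^*$ vanishes unless $q=q^*$. If $q=q^*$, its average over $\pi$ is
$$\big(2+\eta(q^*)sX\big)/m>0.$$
When $X$ is the code of the first stack, it is independent of $s$, and the expectation is $2/m$. When $X$ is the code of the second stack, of height $d$, it equals $4^{-d}st$ plus a term independent of $s$. The expectation is then $(2+\eta(q^*)4^{-d}t)/m$. After halting these two cases alternate forever, which proves the claim. $\square$

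**Theorem 4.3** *Fix rationals $h,p>0$ and $\gamma\in(0,1)$. From any Turing machine, one can compute a three-item instance and a rational number $\theta$ with the following properties, where the machine is run on the empty input.*

1. *If it accepts, the unique optimal first order is one unit of item 1, and the optimal cost exceeds $\theta$.*
2. *If it rejects, the unique optimal first order is zero, and the optimal cost exceeds $\theta$.*
3. *If it never halts, every order of between zero and one unit of item 1 is optimal, and the optimal cost equals $\theta$.*

*Proof.* Simulate the Turing machine by a two-stack machine that starts with empty stacks, and build the instance of its program. Start at the choice, with item 1 spare and with stock $(R,R,R)$.

By Lemma 4.1, all optimal decisions from the stock $(0,R,R)$ have the form $(R+t,R,R)$ with $t\in[0,1]$. They remain feasible from $(R,R,R)$, so the two stocks have the same optimal decisions and the same optimal cost. The first order is therefore $t$ units of item 1, where $t$ minimizes $\Gamma$, and the optimal cost is $\min_t\Gamma(t)$.

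Let $\theta=\sum_j\vartheta^j\mathbb E[c_{\lambda_j}+\kappa\psi_j]$. The part involving $c_{\lambda_j}$ is found by solving a linear system with matrix $\mathrm{Id}-\vartheta\hat P$. By Lemma 4.2(b), the remaining part is a sum of geometric series with computable rational coefficients. So $\theta$ is a computable rational number. Since $\Gamma(t)=\theta+\kappa\sum_j\vartheta^j\mathbb Ee_j$, Lemma 4.2(c) gives the three conclusions. $\square$

### Complexity

The parameters $h$, $p$ and $\gamma$ remain fixed as in Theorem 4.3. The negative results below extend to every $k\ge3$, because an added item with no demand and no initial stock is never ordered.

**Theorem 4.4** *For three-item instances, each of the following problems is undecidable, and is complete for the co-recursively enumerable sets:*

*(a) deciding whether the optimal cost is at most a given rational number;*

*(b) deciding whether ordering nothing in the first period is optimal.*

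*Proof.* Modify a given Turing machine so that it accepts whenever it halts. By Theorem 4.3, each answer is then "yes" exactly when the machine never halts. This proves hardness.

The cost per period has a computable bound, so truncating (2) after $T$ periods changes its value by at most a computable multiple of $\gamma^T$. The truncation is a finite linear program. Hence $V_\sigma(I)$ and $G_\sigma(I)$ can be computed to any accuracy. A "no" answer means $V_\sigma(I)>\theta$ in (a), and $G_\sigma(I)>V_\sigma(I)$ in (b). Either strict inequality is detected at some finite accuracy. $\square$

Next we use the recursive inseparability of acceptance and rejection [13]: no always-terminating algorithm answers "yes" for every Turing machine that accepts the empty input and "no" for every one that rejects it.

**Theorem 4.5** *There is a three-item instance with no computable optimal plan. Moreover, no algorithm takes each positive-probability history of this instance and returns rational order quantities that all differ by less than $1/2$ from those of an optimal plan at that history.*

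*Proof.* Take a two-stack machine that counts the number $n\ge1$ of signs $+1$ above a marker $-1$ on its first stack. It then simulates the $n$th Turing machine on the empty input. Place two one-row table steps before the choice in its program. The first pushes $(1,1,-1)$ onto the stack held in $x$. The second pushes $(1,1,1)$, and then repeats with probability $1/2$ or passes to the choice with probability $1/2$.

The extended program is regular with the same bound. Build its instance, with initial stock $I(0,0)$.

Let $\mathcal H_n$ be the history that stays among the label states and reaches the choice after $n$ executions of the second step. It has positive probability and is computable from $n$. By Lemma 4.1, every optimal plan follows the table steps along $\mathcal H_n$. It then orders $R+t$ units of the spare item, where $t$ minimizes (11).

By Lemma 4.2(a) and (c), this order is $R+1$ if the $n$th machine accepts, and $R$ if it rejects. Comparing an approximate order with $R+1/2$ would separate acceptance from rejection, which is impossible. $\square$

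The last result is a standard total unimodularity argument. We include it to show that three items are necessary.

**Theorem 4.6** *An instance with $k\le2$ has a rational optimal cost and an optimal stationary plan with integer orders. Both can be computed in time polynomial in $C$ and the encoding length of the instance.*

*Proof.* Consider a finite truncation of (2) with $k=2$. Let $X_{in}$ be the initial stock plus cumulative production, and let $d_{in}$ be the cumulative demand. The constraints become
$$X_{in}\ge X_{i,a(n)},\qquad X_{in}\ge d_{in},\qquad X_{1n}+X_{2n}\le C+d_{1n}+d_{2n}.$$
After each $X_{2n}$ is replaced by its negative, every row has at most one entry $+1$ and at most one entry $-1$. The matrix is thus totally unimodular, and the truncation has an integer optimal solution. The case $k=1$ is the same.

Letting the horizon grow shows that restricting orders to integers does not change the optimal cost. The restricted problem is a finite discounted Markov decision process. For each state of the chain it has at most $(C+1)^2$ stock levels, each with at most $(C+1)^2$ actions. Linear programming solves it within the stated time. $\square$

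## 5 Computational Consequences

Infinite-horizon problems are usually solved by truncation, so one wants a horizon long enough to determine the first decision [2, 6]. When the optimal first order is unique, uniform convergence and compactness imply that the first orders of the truncated problems converge to it. With three items, this convergence has no computable rate.

**Corollary 5.1** *No computable function assigns to every three-item instance a horizon $T$ with the following property: whenever the optimal first order is unique, every optimal first order of the $T$-period problem differs from it by less than $1/2$ in each item.*

*Proof.* Apply such a function to the instance of Theorem 4.3, solve the truncated linear program, and compare the first order of item 1 with $1/2$. This would separate acceptance from rejection. $\square$

Three restrictions on these results should be kept in mind. First, they concern exact optimality. Truncation gives a plan whose cost is within any prescribed tolerance of the optimum, and a wrong first order in our instances may cost very little. Second, they require divisible items. With integer orders the model is a finite Markov decision process for every $k$, so it is the continuous relaxation that is undecidable. Third, our demand chains are large and specially designed, with correlation across both items and periods. We do not know whether undecidability persists for demands that are independent over time with periodically varying distributions.
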